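# Robustness–Accuracy Tradeoffs in Linear Gaussian Estimation and Control: Every Norm and Every Budget, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator or controller that is hardened against adversarial perturbations generally does worse on clean data. For dynamical systems, this tradeoff has been quantified for linear designs facing a Euclidean attack of known size. We study it over all causal policies, linear or not, in finite-horizon linear Gaussian state estimation and output-feedback LQG control. The adversary sees the whole noise realization, and perturbs the sensors and the dynamics within a ball of an arbitrary norm.

Let $\mathrm{AR}^\star$ be the least adversarial risk attainable with no accuracy requirement, and let $0<\eta\le\mathrm{AR}^\star$. We prove that the least adversarial risk among policies within $\eta$ of the optimal standard risk equals, up to universal constant factors,
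$$\mathrm{AR}^\star+\omega\big(1+\log(\mathrm{AR}^\star/\eta)\big)^2 .$$
Here $\omega(t)$ is deterministic. It is the largest error that an attack inflicts on the nominal policy in the noise-free system while the whitened innovations have energy at most $t$. The constants do not depend on the system, its dimensions, the horizon or the norm. Moreover, a single policy that does not know the attack budget attains this bound at every budget for which $\mathrm{AR}^\star\ge\eta$. Accuracy therefore costs at most a logarithmic factor in adversarial risk, whereas among linear estimators the cost can be unbounded. The general construction is not computationally efficient. For Euclidean attacks we evaluate both terms, up to constants, by convex programming.

## 1 Introduction

Models trained to withstand small, deliberately chosen input perturbations tend to lose accuracy on unperturbed data. Simple statistical models show that some of this loss is unavoidable (Tsipras et al., 2019; Javanmard et al., 2020). Zhang, Lee, Hassani and Matni (2021) brought the question to dynamical systems. In their model an adversary sees the realized Gaussian noise and then adds an $\ell^2$-bounded perturbation to the measurements. They trace the Pareto boundary of linear estimators numerically, and they bound the gap between the adversarial and standard risks of the Kalman filter through the observability gramian.

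These results do not say how much of the tradeoff is forced by the system. A fragile Kalman filter does not rule out a nonlinear estimator that is nearly as accurate and far more robust. The evidence of Zhang et al. on this point is an experiment in which a small neural network did about as well as the linear estimators. Their design also requires the attack budget to be known, and they leave state perturbations and partially observed control to future work.

In this paper we characterize the tradeoff over all causal policies, up to universal constants, for finite-horizon linear Gaussian systems with quadratic loss. Our contributions are as follows.

- **The tradeoff law.** For every closed symmetric convex set of attacks, the Pareto frontier is its most robust endpoint plus one deterministic term (Theorem 1). This holds for point estimation, causal filtering and output-feedback control, with attacks on both sensors and dynamics.
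- **The budget need not be known.** Fix an accuracy level and a nested family of attack sets, such as all balls of one norm. A single policy is within a universal factor of the frontier for all of them, up to an additive term equal to the permitted loss of accuracy.
- **Accuracy costs at most a logarithm.** Requiring excess standard risk at most $\eta\le\mathrm{AR}^\star$ multiplies the optimal adversarial risk by $O(1+\log(\mathrm{AR}^\star/\eta))$. This order is attained. Linear estimators can be worse by an arbitrarily large factor, already for a scalar state (Section 4).
- **Euclidean attacks.** We evaluate both terms of the law up to constants. For point estimation with a known budget we give an explicit near-optimal estimator (Theorem 2). For initial-state estimation with isotropic covariances and no process noise, we express the frontier through the eigenvalues of the observability gramian (Corollary 2).

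Section 2 poses the problem and puts the three tasks in a common form. Section 3 states the tradeoff law, describes the policy, and specializes to Euclidean attacks. Section 4 works out an example, and Section 5 concludes. Proofs are in the appendices.

### 1.1 Related Work

**Robustness–accuracy tradeoffs:** Javanmard et al. (2020) compute the exact tradeoff for linear regression with isotropic features and Euclidean attacks. Closest to our work, Dohmatob and Scetbon (2023) determine it up to absolute constants for every norm and covariance. Both optimize over linear predictors of a scalar at a known budget. Bahmani (2024) gives lower bounds for general predictors, and Dobriban et al. (2020) find optimal robust classifiers for Gaussian mixtures. We know of no earlier matching bounds over all estimators of a vector, or under a causality constraint.

**Robust estimation and control:** Lee et al. (2023) extend the model of Zhang et al. to infinite-horizon output feedback with a causal, power-bounded adversary. In special cases they bound the nominal cost of the resulting linear design. Kargin et al. (2024) show that linear filters are minimax over Wasserstein balls around a Gaussian law, which concerns only the robust endpoint. Our deterministic term is a finite-horizon, budget-constrained version of the output-to-output gain of Teixeira et al. (2015). That gain measures damage against one fixed detector; we show that it governs the tradeoff over all policies. Stochastic stealthy attacks are studied by Bai et al. (2017) and Guo et al. (2017).

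**Adaptive statistical estimation:** Minimax estimation subject to doing well at one point was studied by Bickel (1983). For a scalar linear functional of a parameter chosen independently of the noise, moduli of continuity give the minimax risk (Donoho, 1994) and the cost of adaptation (Cai and Low, 2005). Plaskota (1996) and Foucart and Paouris (2023) study risks with the supremum inside the expectation.

We borrow four ideas from this and nearby literature. Our lower bound is the constrained risk inequality of Brown and Low (1996). Our linear tests come from Donoho's duality. Our selection rule is a causal variant of the method of Lepski (1990). The use of hypercontractivity in Lemma 4 is modeled on lower bounds for locality-sensitive hashing (Motwani et al., 2007). The new part is the dimension-free upper bound for vector-valued causal policies against an adversary who sees the noise.

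## 2 Adversarially Robust Estimation and Control

We write $X\lesssim Y$ if $X\le cY$ for a universal constant $c$, and $X\asymp Y$ if also $Y\lesssim X$. Unmarked norms are Euclidean or spectral. For a block vector $b=(b_0,\dots,b_N)$, we obtain $b_{\le k}$ by setting the blocks after $k$ to zero, and $b_{\ge k}$ similarly. The same notation applies to the block rows of a matrix. A Borel map $h$ is *causal* if $h(z)_k$ depends only on $z_{\le k}$.

### 2.1 Systems, Attacks and Risks

For $k=0,\dots,N$, consider
$$x_{k+1}=Ax_k+Bu_k+w_k+G^x_k\delta,\qquad y_k=Cx_k+v_k+G^y_k\delta. \tag{1}$$
The vector $\delta$ is the entire attack, and the matrices $G_k^x,G_k^y$ say where it enters.

**Assumption 1.** The vectors $x_0,w_k,v_k$ are independent centered Gaussians with covariances $\Sigma_0\succeq0$, $\Sigma_w\succeq0$, $\Sigma_v\succ0$. The attack lies in a *threat set* $\mathcal D$, meaning a nonempty closed convex set with $\mathcal D=-\mathcal D$.

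We need no stability, observability or controllability. A *policy* $f$ is a collection of Borel maps for one of three tasks.

- *Point estimation.* Here $u=0$ and $\hat x=f(y_0,\dots,y_N)$. The loss is $\|x_m-\hat x\|^2$ for a fixed time $m$.
- *Filtering.* Here $u=0$ and $\hat x_k=f_k(y_0,\dots,y_k)$. The loss is $\sum_k\|x_k-\hat x_k\|^2$.
- *Control.* Here $u_k=f_k(y_0,\dots,y_k)$. The loss is $\sum_k (x_{k+1}^\top Qx_{k+1}+u_k^\top Ru_k)$, with $Q\succeq0$ and $R\succ0$.

The standard and adversarial risks are
$$\mathrm{SR}(f)=\mathbb E\,[\text{loss at }\delta=0],\qquad \mathrm{AR}_{\mathcal D}(f)=\mathbb E\Big[\sup_{\delta\in\mathcal D}\text{loss}\Big].$$
Such suprema are universally measurable, so the expectation is defined. Let $\mathrm{SR}^\star$ and $\mathrm{AR}^\star_{\mathcal D}$ be the infima over all policies. We study the frontier
$$\mathrm F_{\mathcal D}(\eta)=\inf\{\mathrm{AR}_{\mathcal D}(f):\ \mathrm{SR}(f)\le \mathrm{SR}^\star+\eta\}.$$
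The setting of Zhang et al. (2021) is point estimation with $G^x_k=0$, $G^y_k\delta=\delta_k$, a Euclidean ball $\mathcal D$, and linear $f$.

### 2.2 The Innovation Form

Standard changes of variables express every policy as a correction to the nominal one.

**Lemma 1.** *For each task there are*

- *a standard Gaussian block vector $\xi$,*
- *a centered Gaussian block vector $r$, with $r_k$ independent of $\xi_{\le k}$,*
- *matrices $H$ and $J$, and a positive semidefinite quadratic form $q$ in the noise and $\delta$,*

*such that policies correspond bijectively to causal maps $h$, with*
$$\mathrm{loss}=\|r+h(\xi+H\delta)-J\delta\|^2+q .$$
*The choice $h=0$ is the Kalman estimator or the LQG controller. For the estimation tasks, $q=0$.*

The policy observes the whitened innovations $z=\xi+H\delta$. In the noise-free system, $H\delta$ is the innovation caused by the attack and $J\delta$ is the error of the nominal policy. For control, $\|(J\delta)_{\le k}\|^2$ is the regret that LQG has irrevocably incurred by time $k$, relative to a controller that knows $\delta$.

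Define
$$\varphi_h(\xi)=\sup_{\delta\in\mathcal D}\|h(\xi+H\delta)-J\delta\|,\qquad \mathcal R_{\mathcal D}(h)=\mathbb E\,\varphi_h(\xi)^2,\qquad \mathcal R^\star_{\mathcal D}=\inf_{h\text{ causal}}\mathcal R_{\mathcal D}(h).$$
Both $\mathbb E\|r\|^2$ and $\mathbb E\sup_\delta q$ are at most $\mathrm{AR}^\star_{\mathcal D}$. Orthogonality and the triangle inequality therefore give
$$\mathrm{SR}(f)=\mathrm{SR}^\star+\mathbb E\|h(\xi)\|^2,\qquad \tfrac14\mathcal R_{\mathcal D}(h)\le \mathrm{AR}_{\mathcal D}(f)\le 2\mathcal R_{\mathcal D}(h)+3\mathrm{AR}^\star_{\mathcal D}. \tag{2}$$

**Definition 1.** The *stealth modulus* of $\mathcal D$ is
$$\omega_{\mathcal D}(t)=\sup\big\{\|(J\delta)_{\le k}\|:\ \delta\in\mathcal D,\ 0\le k\le N,\ \|(H\delta)_{\le k}\|^2\le t\big\}.$$

The time $k$ appears because an attack that eventually becomes obvious may do its damage first. Shrinking $\delta$ toward zero shows that, for all $\delta\in\mathcal D$, all $k$, and all $t'\ge t>0$,
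$$\|(J\delta)_{\le k}\|\le\omega_{\mathcal D}(t)\max\Big\{1,\frac{\|(H\delta)_{\le k}\|}{\sqrt t}\Big\},\qquad \omega_{\mathcal D}(t')^2\le \frac{t'}{t}\,\omega_{\mathcal D}(t)^2. \tag{3}$$

## 3 Robustness–Accuracy Tradeoffs over All Policies

### 3.1 Tradeoffs for General Threat Sets

An accurate policy must stay close to the nominal one on data that look nominal. This gives a lower bound.

**Lemma 2.** *For every policy $f$ and every $t>0$,*
$$\omega_{\mathcal D}(t)\le \mathrm{AR}_{\mathcal D}(f)^{1/2}+e^{t/2}\big(\mathrm{SR}(f)-\mathrm{SR}^\star\big)^{1/2}.$$
*In particular, $\omega_{\mathcal D}(t)^2\le 8t\,\mathrm{AR}^\star_{\mathcal D}$ for $t\ge1$.*

Our main result is that, up to constants, there is no other obstruction. When $\mathrm{AR}^\star_{\mathcal D}<\infty$, put
$$t_{\mathcal D}(\eta)=1+\log\max\{1,\mathrm{AR}^\star_{\mathcal D}/\eta\},\qquad \Psi_{\mathcal D}(\eta)=\mathrm{AR}^\star_{\mathcal D}+\omega_{\mathcal D}\big(t_{\mathcal D}(\eta)\big)^2 .$$
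Call a family of threat sets *nested* if it is totally ordered by inclusion.

**Theorem 1.** *Consider any of the three tasks under Assumption 1. Let $\eta>0$, and let $\mathfrak D$ be a nested family of threat sets, each with $\mathrm{AR}^\star_{\mathcal D}<\infty$.*

*(a) Every policy with $\mathrm{SR}(f)\le\mathrm{SR}^\star+\eta$ satisfies $\mathrm{AR}_{\mathcal D}(f)\ge\Psi_{\mathcal D}(\eta)/9$ for all $\mathcal D\in\mathfrak D$.*

*(b) There is a single policy $f_\eta$ with $\mathrm{SR}(f_\eta)\le\mathrm{SR}^\star+\eta$ and*
$$\mathrm{AR}_{\mathcal D}(f_\eta)\lesssim\eta+\Psi_{\mathcal D}(\eta)\qquad\text{for all }\mathcal D\in\mathfrak D .$$

*In particular, for $0<\eta\le\mathrm{AR}^\star_{\mathcal D}$,*
$$\mathrm F_{\mathcal D}(\eta)\asymp\mathrm{AR}^\star_{\mathcal D}+\omega_{\mathcal D}\Big(1+\log\frac{\mathrm{AR}^\star_{\mathcal D}}{\eta}\Big)^2 .$$

The modulus involves only fixed attacks with a small innovation footprint. An adversary who sees the noise has many more options. For example, replacing $\xi$ by $-\xi$ is a large perturbation that no test can detect (Guo et al., 2017). Theorem 1 says that all such attacks affect the frontier only through the single number $\mathrm{AR}^\star_{\mathcal D}$.

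**Corollary 1.** *In the setting of Theorem 1:*

*(a) For $0<\eta\le\mathrm{AR}^\star_{\mathcal D}$, we have $\mathrm F_{\mathcal D}(\eta)\lesssim \mathrm{AR}^\star_{\mathcal D}\big(1+\log(\mathrm{AR}^\star_{\mathcal D}/\eta)\big)$.*

*(b) Let $f$ be any policy with $\eta=\mathrm{SR}(f)-\mathrm{SR}^\star\in(0,\infty)$. Then $\mathrm{SR}(f_\eta)\le\mathrm{SR}(f)$, and $\mathrm{AR}_{\mathcal D}(f_\eta)\lesssim\mathrm{AR}_{\mathcal D}(f)$ for every $\mathcal D\in\mathfrak D$.*

*Proof.* For (a), combine Theorem 1 with Lemma 2. For (b), combine the two parts of Theorem 1 with $\eta\le\mathrm{SR}(f)\le\mathrm{AR}_{\mathcal D}(f)$. ∎

Take $\mathfrak D$ to be all balls of a given norm. Part (b) then says that, once the accuracy is fixed, knowing the budget is worth at most a universal factor.

### 3.2 Constructing the Policy

The construction uses policies that are robust for individual threat sets as black boxes. Let $\gamma$ be the law of $\xi$, let $\zeta\sim\gamma$, and define
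$$X_z=\tfrac12z+\tfrac{\sqrt3}{2}\zeta,\qquad Tg(z)=\mathbb E\,g(X_z).$$
The first step shows that robustness survives this injection of noise, and that the errors gain a fourth moment.

**Lemma 3.** *(a) Let $h$ be causal with $\mathcal R_{\mathcal D}(h)<\infty$. Put $\bar h=2Th$ and $\psi=2T\varphi_h$. Then $\bar h$ is causal and continuous, $\mathbb E\psi(\xi)^4\le16\,\mathcal R_{\mathcal D}(h)^2$, and for every point $\xi$ and every $\delta\in2\mathcal D$,*
$$\|\bar h(\xi+H\delta)-J\delta\|\le\mathbb E_\zeta\|2h(X_{\xi+H\delta})-J\delta\|\le\psi(\xi). \tag{4}$$

*(b) Suppose every member of a nonempty nested family has $\mathcal R^\star\le\rho$. Then the closure $\mathcal D$ of its union admits a causal $h$ with $\mathcal R_{\mathcal D}(h)\le4\rho$.*

The second step removes the dependence on dimension. Outside a rare event, the noise-stable values of any map lie near a short list.

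**Lemma 4.** *Let $F$ be a Borel map from the space of $\xi$ to a Euclidean space. Let $\alpha>0$ and $t\ge1$. There are a list $\mathcal E$ of at most $e^{16t}$ points and a Borel set $\mathcal B_0$ with $\gamma(\mathcal B_0)\le e^{-t}/2$ such that, for every $z\notin\mathcal B_0$ and every $b$,*
$$\mathbb P_\zeta\big(\|F(X_z)-b\|\le\alpha\big)\ge\tfrac12\quad\Longrightarrow\quad \operatorname{dist}(b,\mathcal E)\le9\alpha .$$

By (4), the error $J\delta$ is a noise-stable value of $2h$. So only $e^{O(t)}$ error directions need to be watched, and one linear test handles each. This bounds the damage of any attack that turns one typical noise realization into another. Fix $c_1=10^5$.

**Proposition 1.** *Let $h$ and $\psi$ be as in Lemma 3(a). Let $t\ge1$ and $\beta>0$ satisfy $\omega_{\mathcal D}(t)\le\beta/c_1$. There is a Borel set $\mathcal B$ with $\gamma(\mathcal B)\le e^{-t}$ such that the following holds for every $k$. If*
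$$\xi,\xi'\notin\mathcal B,\qquad\psi(\xi)\le\beta/c_1,\qquad\delta\in2\mathcal D,\qquad(\xi+H\delta)_{\le k}=\xi'_{\le k},$$
*then $\|(J\delta)_{\le k}\|\le\beta$.*

The policy acts on the mildest explanation of the data seen so far. An explanation is indexed by a pair $(i,j)$, where $i$ measures the size of the attack and $j$ is an error tolerance. Proposition 1 bounds the cost of each change of explanation.

> **Algorithm 1 (the policy $f_\eta$).**
>
> *Design.*
> 1. For $j\ge0$, put $\beta_j=2^j\sqrt\eta/1000$ and $t_j=5(j+1)$.
> 2. Put $\mathcal D_0=\{0\}$ and $h_0=0$. For $i\ge1$, let $\mathcal D_i$ be the closure of the union of $\{0\}$ and all $\mathcal D\in\mathfrak D$ with
> $$\max\{(\mathcal R^\star_{\mathcal D})^{1/2},\ \omega_{\mathcal D}(t_i)\}\le\beta_i/c_1. \tag{5}$$
> By Lemma 3(b), choose a causal $h_i$ with $\mathcal R_{\mathcal D_i}(h_i)\le4\beta_i^2/c_1^2$. For $i\ge0$, let $\bar h_i,\psi_i$ be as in Lemma 3(a).
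> 3. For $0\le i\le j$, let $\mathcal B_{i,j}$ be the set of Proposition 1 for $(\mathcal D_i,h_i,t_j,\beta_j)$. Put $\mathcal B^j=\bigcup_{j'\ge j}\bigcup_{i'\le j'}\mathcal B_{i',j'}$.
> 4. Let $\mathcal G_{i,j}$ be a $\sigma$-compact subset of $\{\psi_i\le\beta_j/c_1\}\setminus\mathcal B^j$ with the same Gaussian measure.
> 5. Order the pairs $0\le i\le j$ by increasing *rank* $2j-i$, breaking ties in a fixed way.
>
> *At time $k$.* Say that $(i,j)$ *explains* $z$ if $z_{\le k}=(\xi'+H\delta')_{\le k}$ for some $\xi'\in\mathcal G_{i,j}$ and $\delta'\in\mathcal D_i$. Take the first pair that explains $z$, and set $h(z)_k=\bar h_i(z)_k$. If there is none, set $h(z)_k=0$.

Appendix B.5 shows that this policy satisfies Theorem 1(b).

### 3.3 Euclidean Attacks and the Observability Gramian

Now let $\mathcal D=\{\|\delta\|\le\varepsilon\}$ with $\varepsilon>0$, and drop the subscript $\mathcal D$. Define
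$$V_0=\min_{M\text{ causal}}\ \|M\|_F^2+\varepsilon^2\|MH-J\|^2,\qquad \Omega(t)=\max_k\big\|J_{\le k}\big(\varepsilon^{-2}I+t^{-1}H_{\le k}^\top H_{\le k}\big)^{-1}J_{\le k}^\top\big\| .$$
The first is a semidefinite program and the second is an eigenvalue computation. Let $\bar q$ be the maximum of $q$ over $\mathcal D$ at zero noise, so that $\bar q=0$ for estimation.

**Theorem 2.** *Let Assumption 1 hold with $\mathcal D$ a Euclidean ball.*

*(a) For all three tasks, $\mathrm{AR}^\star\asymp\mathrm{SR}^\star+\bar q+V_0$ and $\Omega(t)\le\omega(t)^2\le2\Omega(t)$. Hence, for $0<\eta\le\mathrm{AR}^\star$,*
$$\mathrm F(\eta)\asymp\mathrm{SR}^\star+\bar q+V_0+\Omega\big(t(\eta)\big).$$

*(b) For point estimation and $t\ge1$, put $V=V_0+\Omega(t)$. There is a matrix $M$, given explicitly in (8), such that $h(z)=Mz\cdot\mathbf 1\{\|Mz\|>6\sqrt V\}$ has*
$$\mathrm{SR}\le\mathrm{SR}^\star+e^{1-t}\mathrm{AR}^\star,\qquad\mathrm{AR}\lesssim\mathrm{AR}^\star+\omega(t)^2.$$

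The estimator in (b) reports the Kalman estimate unless that estimate is far from a certain robust linear estimate. In that case it reports the latter.

**Corollary 2.** *Consider estimating $x_0$ under a sensor attack ($G^x_k=0$, $G_k^y\delta=\delta_k$) with $\|\delta\|\le\varepsilon$. Suppose $\Sigma_0=\sigma_0^2I$, $\Sigma_w=0$ and $\Sigma_v=\sigma_v^2I$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of the observability gramian $W_o=\sum_{k=0}^N(A^k)^\top C^\top CA^k$. Put $s_i=\sigma_0^2\lambda_i+\sigma_v^2$ and $\kappa_i=\sigma_0^4\lambda_i/s_i^2$. Then*
$$\mathrm{AR}^\star\asymp\sum_i\frac{\sigma_0^2\sigma_v^2}{s_i}+\max\Big\{\sum_i\kappa_ip_i:\ 0\le p_i\le s_i,\ \sum_ip_i\le\varepsilon^2\Big\},$$
*and for $0<\eta\le\mathrm{AR}^\star$,*
$$\mathrm F(\eta)\asymp\mathrm{AR}^\star+\max_i\ \kappa_i\min\Big\{\varepsilon^2,\ s_i\Big(1+\log\frac{\mathrm{AR}^\star}{\eta}\Big)\Big\}.$$

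The attack can cost the Kalman estimator $\varepsilon^2\kappa_i$ in mode $i$. Since $\kappa_is_i\le\sigma_0^2$, the same mode adds at most $\sigma_0^2\,t(\eta)$ to the tradeoff term, whatever its observability and whatever the budget.

## 4 A Worked Example

In Corollary 2, let $W_o=\lambda I_n$, and suppose the signal-to-noise ratio $\varrho=\sigma_0^2\lambda/\sigma_v^2$ is at least $4$. Then $s\asymp\sigma_0^2\lambda$, $\kappa\asymp1/\lambda$ and $\mathrm{SR}^\star\asymp n\sigma_v^2/\lambda$. We allow twice the Kalman risk, so $\eta=\mathrm{SR}^\star$.

**All estimators.** With $t=t(\eta)$, Corollary 2 gives
$$\mathrm{AR}^\star\asymp\frac{n\sigma_v^2}{\lambda}+\min\Big\{\frac{\varepsilon^2}{\lambda},\ n\sigma_0^2\Big\},\qquad \mathrm F(\eta)\asymp\frac{n\sigma_v^2}{\lambda}+\min\Big\{\frac{\varepsilon^2}{\lambda},\ (n+t)\sigma_0^2\Big\}.$$
Accuracy costs only a constant factor as long as the attack energy $\varepsilon^2$ is below the signal energy $\sigma_0^2\operatorname{tr}W_o$. For large $\varepsilon$ we have $t\asymp\log\varrho$, and so
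$$\mathrm F(\eta)/\mathrm{AR}^\star\asymp1+\frac{\log\varrho}{n}.$$
For $n=1$ this shows that the logarithm in Corollary 1(a) cannot be removed.

**Linear estimators.** Let $\hat L$ be the Kalman estimator, and let the columns of $U$ be an orthonormal basis of the range of the observability matrix. Then $\|\hat LU\|_F^2=n\kappa$. A linear estimator $L$ has excess standard risk at least $s\|(L-\hat L)U\|_F^2$, while $\eta=ns\kappa/\varrho$. The accuracy requirement therefore forces $\|LU\|_F^2\ge n\kappa/4$, and
$$\mathrm{AR}(L)\ge\varepsilon^2\|L\|^2\ge\varepsilon^2\kappa/4\gtrsim\varepsilon^2/\lambda .$$
This grows without bound in $\varepsilon$, while $\mathrm F(\eta)$ stays bounded.

Nonlinear estimators can thus improve the tradeoff by an arbitrarily large factor. This is compatible with the neural network experiment of Zhang et al. (2021), which used a moderate budget. Our bounds do not resolve constant-factor effects of the size seen there.

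## 5 Conclusion

We determined the robustness–accuracy frontier of finite-horizon linear Gaussian estimation and control, up to universal constants, in terms of its robust endpoint and a deterministic stealth modulus. One policy serves all attack budgets at once.

Three limitations remain. The constants in Theorem 1(b) are large, and we did not optimize them. For non-Euclidean norms, we do not evaluate the endpoint $\mathrm{AR}^\star$ itself. Finally, Algorithm 1 establishes existence only, and an efficient version for $\ell^\infty$ attacks would be of practical interest.

## A Proofs from Section 2

**Proof of Lemma 1.** We use purified outputs (Ben-Tal et al., 2006) and completion of squares (Hassibi et al., 1999).

Let $x^\circ,y^\circ$ be the stacked states and outputs of (1) with $u=0$. Write $y^\circ=Y+H_0\delta$, where $Y$ is centered Gaussian. Since $\Sigma_v\succ0$, we have $\operatorname{Cov}(Y)=\Gamma\Gamma^\top$ with $\Gamma$ lower triangular and invertible. Put
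$$\xi=\Gamma^{-1}Y,\qquad H=\Gamma^{-1}H_0,\qquad z=\Gamma^{-1}y^\circ=\xi+H\delta.$$
The difference $y_k-y_k^\circ$ is a fixed linear function of $u_0,\dots,u_{k-1}$. By induction on $k$, causal policies in $y$ correspond bijectively to causal policies in $y^\circ$, and hence in $z$.

In each task the loss has the form $\|s-g(z)\|^2+q$, where $s$ is linear in $x^\circ$ and $g$ ranges over all causal maps.

- For filtering, take $s_k=x^\circ_k$, $g_k=\hat x_k$ and $q=0$.
- For point estimation, take $s_N=x^\circ_m$, $g_N=\hat x$ and $q=0$. The earlier blocks have dimension zero.
- For control, stack the states $x_1,\dots,x_{N+1}$ as $x^\circ+\mathbf Bu$, and let $\mathbf Q,\mathbf R$ be the block diagonal cost matrices. A Cholesky factorization in reversed order gives $\mathbf R+\mathbf B^\top\mathbf Q\mathbf B=\Lambda^\top\Lambda$ with $\Lambda$ lower triangular and invertible. Take $g=\Lambda u$ and $s=-\Lambda^{-\top}\mathbf B^\top\mathbf Qx^\circ$. Then $q$ is the minimum of the loss over all input sequences.

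Write $s=S+J_0\delta$ with $S$ centered Gaussian. Define the causal matrix $K$ by $(K\xi)_k=\mathbb E[S_k\mid\xi_{\le k}]$. Put $r=S-K\xi$, $J=KH-J_0$ and $h(z)=Kz-g(z)$. Then $s-g(z)=r+h(z)-J\delta$, and $r_k$ is independent of $\xi_{\le k}$. In particular, $h=0$ minimizes the standard risk. ∎

## B Proofs from Sections 3.1 and 3.2

We use two classical results.

- *Hypercontractivity* (Nelson, 1973). If $1<p\le p'$ and $p'-1\le4(p-1)$, then $\|Tg\|_{L^{p'}(\gamma)}\le\|g\|_{L^p(\gamma)}$. We need $(p,p')=(2,4)$ and $(5/4,2)$.
- *The minimax theorem* (Sion, 1958). For a continuous convex-concave function on a product of two convex sets, one of which is compact, the infimum and supremum may be exchanged.

### B.1 Proof of Lemma 2 and Theorem 1(a)

We may assume $\mathrm{AR}_{\mathcal D}(f)<\infty$. Fix $\delta\in\mathcal D$ and $k$ such that $a=(H\delta)_{\le k}$ has $\|a\|^2\le t$. Since $\mathbb Er=0$, Jensen's inequality gives
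$$\|\mathbb Eh(\xi+H\delta)-J\delta\|\le\mathrm{AR}_{\mathcal D}(f)^{1/2}.$$
By causality, a Gaussian change of measure, and Cauchy–Schwarz,
$$\|\mathbb Eh(\xi+H\delta)_{\le k}\|=\big\|\mathbb E\big[h(\xi)_{\le k}\,e^{\langle a,\xi\rangle-\|a\|^2/2}\big]\big\|\le e^{t/2}\big(\mathbb E\|h(\xi)\|^2\big)^{1/2}.$$
Together with (2), these prove the first claim.

Take $t=1$ and use $\mathrm{SR}(f)\le\mathrm{AR}_{\mathcal D}(f)$. Since $(1+\sqrt e)^2<8$, we get $\omega_{\mathcal D}(1)^2\le8\,\mathrm{AR}^\star_{\mathcal D}$. The second claim follows from (3).

For Theorem 1(a), let $t=t_{\mathcal D}(\eta)$. If $\eta\le\mathrm{AR}^\star_{\mathcal D}$, then $e^t\eta=e\,\mathrm{AR}^\star_{\mathcal D}$, and the first claim gives $\omega_{\mathcal D}(t)^2\le8\,\mathrm{AR}_{\mathcal D}(f)$. Otherwise $t=1$, and the second claim gives the same bound. Now add $\mathrm{AR}^\star_{\mathcal D}\le\mathrm{AR}_{\mathcal D}(f)$. ∎

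### B.2 Proof of Lemma 3

The law of $X_z$ has a density with respect to $\gamma$. This density lies in $L^2(\gamma)$ and depends continuously on $z$ in that space. So $T$ maps $L^2(\gamma)$ to continuous functions, and it turns weak convergence into pointwise convergence. It also preserves causality.

(a) We have $h\in L^2(\gamma)$ because $\|h\|\le\varphi_h$. If $\delta\in2\mathcal D$, then $\delta/2\in\mathcal D$ and $X_{\xi+H\delta}=X_\xi+H\delta/2$. Hence
$$\|2h(X_{\xi+H\delta})-J\delta\|\le2\varphi_h(X_\xi).$$
Averaging over $\zeta$ gives (4). The moment bound is hypercontractivity with $(p,p')=(2,4)$.

(b) By separability, the family has members $\mathcal D^1\subseteq\mathcal D^2\subseteq\cdots$ whose union is dense in $\mathcal D$. Choose causal maps $g^m$ with $\mathcal R_{\mathcal D^m}(g^m)\le\rho+1/m$. Let $\psi^m$ be the corresponding functions from (a), so that $\mathbb E(\psi^m)^2\le4(\rho+1/m)$.

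The $g^m$ are bounded in $L^2(\gamma)$, where the causal maps form a closed subspace. After passing to a subsequence, they converge weakly to a causal $g$. Put $h=2Tg$. By (4) and pointwise convergence,
$$\|h(\xi+H\delta)-J\delta\|\le\liminf_m\psi^m(\xi)$$
for every $\xi$ and every $\delta\in\bigcup_m\mathcal D^m$. By continuity of $h$, this extends to every $\delta\in\mathcal D$. Fatou's lemma finishes the proof. ∎

### B.3 Proof of Lemma 4

Rescale so that $\alpha=1$. Call a point $b$ *heavy* if $\mathbb P(\|F(\xi)-b\|\le4)\ge e^{-16t}$. Let $\mathcal E$ be a maximal set of heavy points with pairwise distances greater than $8$. The balls of radius $4$ around these points are disjoint, so $|\mathcal E|\le e^{16t}$. Every heavy point is within distance $8$ of $\mathcal E$.

Let $\mathcal A=\{x:F(x)\text{ is not heavy}\}$. With $X_z,X'_z$ independent copies, define
$$\Phi(z)=\mathbb E\Big[\mathbf 1_{\mathcal A}(X_z)\mathbf 1_{\mathcal A}(X'_z)\,e^{-t\|F(X_z)-F(X'_z)\|^2}\Big],\qquad\mathcal B_0=\{\Phi\ge e^{-4t}/4\}.$$
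Suppose that $\mathbb P(\|F(X_z)-b\|\le1)\ge1/2$ and $\operatorname{dist}(b,\mathcal E)>9$. Then no point within distance $1$ of $b$ is heavy. With probability at least $1/4$, both $X_z$ and $X_z'$ lie in $\mathcal A$ and their images are within distance $2$ of each other. So $z\in\mathcal B_0$. It remains to bound $\gamma(\mathcal B_0)$.

Let $d$ be the dimension of the target space of $F$. For $\theta\in\mathbb R^d$, put
$$g_\theta(x)=\mathbf 1_{\mathcal A}(x)\,(4t/\pi)^{d/4}e^{-2t\|\theta-F(x)\|^2}.$$
A Gaussian integral gives
$$\int g_\theta(x)g_\theta(x')\,d\theta=\mathbf 1_{\mathcal A}(x)\mathbf 1_{\mathcal A}(x')\,e^{-t\|F(x)-F(x')\|^2},$$
so $\Phi=\int(Tg_\theta)^2d\theta$. Hypercontractivity and two applications of Hölder's inequality yield
$$\mathbb E\Phi(\xi)\le\int\|g_\theta\|_{L^{5/4}}^2d\theta\le\int\|g_\theta\|_{L^1}^{6/5}\|g_\theta\|_{L^2}^{4/5}d\theta\le\Big(\int\|g_\theta\|_{L^1}^2d\theta\Big)^{3/5}\Big(\int\|g_\theta\|_{L^2}^2d\theta\Big)^{2/5}.$$
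The last integral equals $\gamma(\mathcal A)\le1$. For independent $\xi,\xi'\sim\gamma$, the other one equals
$$\mathbb E\big[\mathbf 1_{\mathcal A}(\xi)\mathbf 1_{\mathcal A}(\xi')e^{-t\|F(\xi)-F(\xi')\|^2}\big].$$
Given $\xi\in\mathcal A$, the distance $\|F(\xi)-F(\xi')\|$ is at most $4$ with probability less than $e^{-16t}$. When it exceeds $4$, the exponential is less than $e^{-16t}$. So this expectation is at most $2e^{-16t}$. By Markov's inequality,
$$\gamma(\mathcal B_0)\le4e^{4t}(2e^{-16t})^{3/5}\le7e^{-5.6t}\le e^{-t}/2 .\qquad∎$$

### B.4 Proof of Proposition 1

Multiply $h$ and $J$ by a common factor so that $\beta=2$. Write $\omega=\omega_{\mathcal D}(t)$, so that $\omega\le2/c_1$.

**Step 1: causal truncation.** For a block vector $b$ with $\|b\|\ge1$, let its *cut time* be the first $m$ with $\|b_{\le m}\|\ge1$. Define the unit vector $[b]$ by keeping the blocks before $m$, scaling block $m$ by a factor in $(0,1]$, and zeroing the later blocks. If $\|b\|<1$, put $[b]=b$. We claim that
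$$\|b\|,\|b'\|\ge1\ \text{ and }\ \|b-b'\|\le\mu\le1\quad\Longrightarrow\quad\big\|[b]-[b']\big\|\le3\sqrt\mu. \tag{6}$$
Write $[b]=Pb$ and $[b']=P'b'$, where $P$ and $P'$ have the form $\operatorname{diag}(I,\dots,I,\theta I,0,\dots,0)$ with $\theta\in(0,1]$. Any two such matrices are ordered, so by symmetry assume $P\preceq P'$. Then
$$\|(P'-P)b\|^2\le\|P'b\|^2-\|Pb\|^2\le(1+\mu)^2-1\le3\mu .$$
Also $\|P'(b'-b)\|\le\mu$. These two bounds give (6).

**Step 2: the tests.** Apply Lemma 4 to $F=[2h]$ with $\alpha=1/36$, obtaining $\mathcal E$ and $\mathcal B_0$. For each $e\in\mathcal E$ with $\|e\|\ge3/4$, let $m(e)$ be the first $m$ with $\|e_{\le m}\|\ge1/2$. Let $\bar e$ be the unit vector in the direction of $e_{\le m(e)}$.

Let $\ell$ range over the vectors supported on the blocks up to $m(e)$ with $\|\ell\|\le\omega/\sqrt t$. By (3),
$$\sup_{\delta\in\mathcal D}\ \min_\ell\ \big(\langle\bar e,J\delta\rangle-\langle\ell,H\delta\rangle\big)\le\omega .$$
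By the minimax theorem, a single $\ell_e$ works for all $\delta\in\mathcal D$. Hence
$$\langle\bar e,J\delta\rangle\le2\omega+\langle\ell_e,H\delta\rangle\qquad\text{for all }\delta\in2\mathcal D. \tag{7}$$
Let $\mathcal B$ be the union of $\mathcal B_0$ and the sets $\{x:|\langle\ell_e,x\rangle|>7\omega\}$. Then
$$\gamma(\mathcal B)\le e^{-t}/2+2e^{16t}e^{-49t/2}\le e^{-t}.$$

**Step 3: a large error is near the list.** Let $\xi,\xi',\delta,k$ satisfy the hypotheses. Put $b=J\delta$, and suppose for contradiction that $\|b_{\le k}\|>2$.

By causality, $h(X_{\xi'})_{\le k}=h(X_{\xi+H\delta})_{\le k}$. By (4) and Markov's inequality, with probability at least $1/2$ the vector $b'=2h(X_{\xi'})$ satisfies $\|(b'-b)_{\le k}\|\le4/c_1$. On this event both $b_{\le k}$ and $b'_{\le k}$ have norm at least $1$, so $[b]=[b_{\le k}]$ and $[b']=[b'_{\le k}]$. Then (6) gives
$$\|F(X_{\xi'})-[b]\|\le6/\sqrt{c_1}<1/36 .$$
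Since $\xi'\notin\mathcal B_0$, some $e\in\mathcal E$ has $\|e-[b]\|\le1/4$. In particular $\|e\|\ge3/4$.

**Step 4: the test for $e$ detects it by time $k$.** Let $m=m(e)$, and let $m_b\le k$ be the cut time of $b$. We have $\|e_{\ge m}\|^2\ge9/16-1/4$, so $\|e_{\ge m}\|>1/2$. Since $[b]$ vanishes after $m_b$ and is within $1/4$ of $e$, this forces $m\le m_b$. Moreover,
$$\langle\bar e,[b]\rangle\ge\langle\bar e,e\rangle-\tfrac14\ge\tfrac14 .$$

We next check that $\langle\bar e,b-[b]\rangle\ge0$. If $m<m_b$, this quantity is zero. If $m=m_b$, it is a nonnegative multiple of
$$\langle e_m,[b]_m\rangle=\langle e_{\ge m},[b]\rangle\ge\|e_{\ge m}\|\big(\|e_{\ge m}\|-\tfrac14\big)>0 .$$
Thus $\langle\bar e,b\rangle\ge1/4$.

Finally, $\ell_e$ is supported on the blocks up to $m\le k$, where $H\delta$ agrees with $\xi'-\xi$. Since $\xi,\xi'\notin\mathcal B$, inequality (7) gives
$$\tfrac14\le2\omega+\langle\ell_e,\xi'-\xi\rangle\le16\omega\le32/c_1 .$$
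This is a contradiction. ∎

### B.5 Proof of Theorem 1(b)

**Step 1: the policy is well defined.** We have $t_{i+1}\le2t_i$ and $\beta_{i+1}=2\beta_i$. By (3), a set that satisfies (5) at level $i$ therefore satisfies it at all later levels. So the $\mathcal D_i$ form an increasing sequence of threat sets.

The first inequality in (3), with the modulus replaced by a common upper bound, passes to unions and closures. Hence $\omega_{\mathcal D_i}(t_j)\le\beta_j/c_1$ for $i\le j$, and Proposition 1 applies in step 3 of the algorithm.

The sets $\mathcal G_{i,j}$ exist by inner regularity of $\gamma$. The set of prefixes $z_{\le k}$ explained by a given pair is $\sigma$-compact, and each rank contains finitely many pairs. So $h$ is Borel and causal.

**Step 2: a pathwise bound.** Suppose $z=\xi+H\delta$ with $\xi\in\mathcal G_{i,j}$ and $\delta\in\mathcal D_i$. We show that
$$\|h(z)-J\delta\|\le13\,\beta_j^2/\beta_i .$$

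The pair $(i,j)$ explains $z$ at all times, and a pair that fails at one time fails at all later times. The algorithm therefore moves forward through distinct pairs $(i_1,j_1),\dots,(i_p,j_p)$, none of which comes after $(i,j)$. Let $k_m$ be the last time at which the $m$-th pair is used, so $k_p=N$. Let $(\xi^m,\delta^m)$ be a witness that this pair explains $z$ at time $k_m$. Append $(i_{p+1},j_{p+1})=(i,j)$ with witness $(\xi,\delta)$.

For $m\le p$, causality and (4) give
$$\|(\bar h_{i_m}(z)-J\delta^m)_{\le k_m}\|\le\psi_{i_m}(\xi^m)\le\beta_{j_m}.$$

To compare consecutive witnesses, put $i'=\max\{i_m,i_{m+1}\}$ and $j'=\max\{j_m,j_{m+1}\}$. We check the hypotheses of Proposition 1 for $(\mathcal D_{i'},h_{i'},t_{j'},\beta_{j'})$.

- Both witnesses reproduce $z_{\le k_m}$, and $\pm(\delta^m-\delta^{m+1})\in2\mathcal D_{i'}$.
- Neither $\xi^m$ nor $\xi^{m+1}$ lies in $\mathcal B_{i',j'}$, because this set is contained in both $\mathcal B^{j_m}$ and $\mathcal B^{j_{m+1}}$.
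- A witness whose first index is $i'$ satisfies $\psi_{i'}\le\beta_{j'}/c_1$. It plays the role of $\xi$ in the proposition.

Therefore
$$\|(J\delta^m-J\delta^{m+1})_{\le k_m}\|\le\beta_{j'}\le\beta_{j_m}+\beta_{j_{m+1}}.$$

Let $E_m=\|(h(z)-J\delta^m)_{\le k_m}\|$, with $k_{p+1}=N$. The last two displays give $E_1\le\beta_{j_1}$ and $E_{m+1}\le E_m+\beta_{j_m}+2\beta_{j_{m+1}}$ for $m<p$. No new time steps enter at $m=p$, so $E_{p+1}\le E_p+\beta_{j_p}+\beta_j$. Summing,
$$\|h(z)-J\delta\|=E_{p+1}\le\beta_j+3\sum_{m\le p}\beta_{j_m}.$$

Let $\nu=2j-i$. A pair $(i',j')$ is determined by $j'$ and $l=j'-i'\ge0$, and its rank is $j'+l$. The sum of $\beta_{j'}$ over all pairs of rank at most $\nu$ is thus at most
$$\beta_0\sum_{l\ge0}2^{\nu-l+1}=4\cdot2^\nu\beta_0 .$$
Since $\beta_j\le2^\nu\beta_0=\beta_j^2/\beta_i$, the pathwise bound follows.

**Step 3: taking expectations.** Fix $i$, and let $j(\xi)$ be the least $j\ge i$ with $\xi\in\mathcal G_{i,j}$. This index does not depend on the attack. So Step 2 bounds the supremum of the error over all $\delta\in\mathcal D_i$.

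We have
$$\gamma(\mathcal B^j)\le\sum_{j'\ge j}(j'+1)e^{-5(j'+1)}\le64^{-(j+1)}.$$
Let $j_*$ be the least $j$ with $\xi\notin\mathcal B^j$. Then $\mathbb P(j_*\ge j)\le64^{-j}$, so $\mathbb E\beta_{j_*}^4\le\frac43\beta_0^4$. Almost surely,
$$\beta_{j(\xi)}\le\max\{\beta_i,\ 2c_1\psi_i(\xi),\ \beta_{j_*}\}.$$
By Lemma 3(a), $\mathbb E(2c_1\psi_i)^4\le4096\beta_i^4$. Hence $\mathbb E\beta_{j(\xi)}^4\le4100\beta_i^4$, and
$$\mathcal R_{\mathcal D_i}(h)\le169\cdot4100\,\beta_i^2\le10^6\beta_i^2 .$$
For $i=0$ this reads $\mathbb E\|h(\xi)\|^2\le\eta$. By (2), $\mathrm{SR}(f_\eta)\le\mathrm{SR}^\star+\eta$.

**Step 4: locating a threat set.** Fix $\mathcal D\in\mathfrak D$, and put $t=t_{\mathcal D}(\eta)$ and $V=\eta+\Psi_{\mathcal D}(\eta)$. By Lemma 2,
$$V/\eta\le1+(1+8t)e^{t-1}\le e^{3t}.$$
For a constant $c_2\ge3$ to be chosen, let $i$ be the least index with $\beta_i^2\ge c_2V$. Then $i\ge1$ and $\beta_i^2\le4c_2V$, so $4^i\le4\cdot10^6c_2e^{3t}$. It follows that $t_i\lesssim t\log c_2$, with an implied constant independent of $c_2$. By (3) and (2),
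$$\omega_{\mathcal D}(t_i)^2\lesssim V\log c_2,\qquad\mathcal R^\star_{\mathcal D}\le4V .$$
For a large enough universal $c_2$, both quantities are at most $c_2V/c_1^2\le\beta_i^2/c_1^2$. Then (5) holds, and $\mathcal D\subseteq\mathcal D_i$. By (2) and Step 3,
$$\mathrm{AR}_{\mathcal D}(f_\eta)\le2\cdot10^6\beta_i^2+3\mathrm{AR}^\star_{\mathcal D}\lesssim V .\qquad∎$$

## C Proofs from Section 3.3

### C.1 Proof of Theorem 2

(a) For each $k$, the feasible set in Definition 1 contains the ellipsoid
$$\{\delta:\ \varepsilon^{-2}\|\delta\|^2+t^{-1}\|H_{\le k}\delta\|^2\le1\}$$
and is contained in $\sqrt2$ times it. This gives $\Omega(t)\le\omega(t)^2\le2\Omega(t)$.

Linear corrections $h(z)=Mz$ give $\mathcal R^\star\le2V_0$. For the converse we use the usual Gaussian-prior argument, as in Juditsky and Nemirovski (2018). By the minimax theorem,
$$V_0=\max_{S\succeq0,\ \operatorname{tr}S\le\varepsilon^2}\phi(S),\qquad\phi(S)=\min_{M\text{ causal}}\ \|M\|_F^2+\operatorname{tr}\big((MH-J)S(MH-J)^\top\big).$$
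Let $S$ be a maximizer, and draw $\delta\sim\mathcal N(0,S/4)$ independently of $\xi$. Then $\mathbb P(\|\delta\|>\varepsilon)\le1/4$.

Each scalar coordinate of $(J\delta)_k$ is conditionally Gaussian given $z_{\le k}$, with a deterministic variance $\tau^2$. Over all coordinates and all $k$, these variances sum to $\phi(S/4)\ge V_0/4$. For any causal $h$, the error in a given coordinate is at least $\tau/2$ in absolute value with probability at least $0.6$. This happens together with $\|\delta\|\le\varepsilon$ with probability at least $0.35$. Summing over coordinates,
$$\mathcal R(h)\ge0.35\,V_0/16\ge V_0/46 .$$

Finally, $\bar q\le\mathbb E\sup_\delta q\le2\mathrm{SR}^\star+2\bar q$. The upper bound on $\mathrm{AR}^\star$ follows from $\mathrm{AR}(f)\le2\mathbb E\|r\|^2+2\mathcal R(h)+\mathbb E\sup_\delta q$. The lower bound follows from $\mathrm{AR}^\star\ge\max\{\mathrm{SR}^\star,\bar q,\mathcal R^\star/4\}$. Theorem 1 then gives the formula for $\mathrm F$.

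(b) In point estimation every matrix is causal. Put $W=(\varepsilon^{-2}I+t^{-1}H^\top H)^{-1}$ and $M_1=t^{-1}JWH^\top$. Then $J-M_1H=\varepsilon^{-2}JW$, and
$$tM_1M_1^\top+\varepsilon^2(J-M_1H)(J-M_1H)^\top=JWJ^\top.$$
So $t\|M_1\|^2$ and $\varepsilon^2\|M_1H-J\|^2$ are both at most $\Omega(t)$.

Let $M_0$ attain $V_0$. Let $P$ project onto its leading $\lfloor t\rfloor$ left singular vectors, with $P=I$ if there are fewer. Then $\|(I-P)M_0\|^2\le V_0/t$ and $\|PM_1\|_F^2\le\Omega(t)$. Define
$$M=PM_1+(I-P)M_0. \tag{8}$$
The ranges of $P$ and $I-P$ are orthogonal. Hence each of $\|M\|_F^2$, $t\|M\|^2$ and $\varepsilon^2\|MH-J\|^2$ is at most $V$.

It follows that $\varphi_h(\xi)\le\|M\xi\|+7\sqrt V$, so $\mathcal R(h)\lesssim V$. With (2) and part (a), this proves the bound on $\mathrm{AR}$.

Gaussian concentration gives $\mathbb P(\|M\xi\|>6\sqrt V)\le e^{-25t/2}$, and $\mathbb E\|M\xi\|^4\le3V^2$. By (2), part (a) and Lemma 2, $V\le(184+8t)\mathrm{AR}^\star\le192t\,\mathrm{AR}^\star$. By Cauchy–Schwarz, for $t\ge1$,
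$$\mathbb E\|h(\xi)\|^2\le\sqrt3\,Ve^{-25t/4}\le333\,t\,e^{-25t/4}\mathrm{AR}^\star\le e^{1-t}\mathrm{AR}^\star.\qquad∎$$

### C.2 Proof of Corollary 2

Let $\mathcal O$ be the observability matrix, so that $W_o=\mathcal O^\top\mathcal O$, and let $\Sigma_Y=\sigma_0^2\mathcal O\mathcal O^\top+\sigma_v^2I$. Then
$$J=\sigma_0^2\mathcal O^\top\Sigma_Y^{-1},\qquad H^\top H=\Sigma_Y^{-1},\qquad\mathrm{SR}^\star=\sum_i\sigma_0^2\sigma_v^2/s_i .$$
In a basis of left singular vectors of $\mathcal O$, both $J^\top J$ and $H^\top H$ are diagonal. On the range of $\mathcal O$ their entries are $\kappa_i$ and $1/s_i$, and $J$ vanishes on the orthogonal complement. Hence
$$\Omega(t)=\max_i\frac{\kappa_i}{\varepsilon^{-2}+(ts_i)^{-1}}\asymp\max_i\kappa_i\min\{\varepsilon^2,ts_i\}.$$

For point estimation, $\phi(S)=\operatorname{tr}\big(J^\top J\,S(I+H^\top HS)^{-1}\big)$. This function is concave, being a minimum of affine functions. It is also invariant under sign changes of the basis vectors. So it has a diagonal maximizer, and
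$$V_0=\max\Big\{\sum_i\kappa_i\frac{p_is_i}{p_i+s_i}:\ p_i\ge0,\ \sum_ip_i\le\varepsilon^2\Big\}.$$
Since $p_is_i/(p_i+s_i)\asymp\min\{p_i,s_i\}$, Theorem 2(a) and Theorem 1 give both formulas. ∎
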